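# The minimax exponent of bipartite ranking under the strong density assumption

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider bipartite ranking in $\mathbb R^d$ with a $\beta$-Hölder regression function, a global low noise condition of order $\alpha$ and the strong density assumption. The best known rate of convergence is the classification rate $n^{-\beta(1+\alpha)/(2\beta+d)}$. We prove that this rate is minimax if and only if $\alpha\beta<d$ or $\alpha=1$, and we find the true exponent in every dimension whenever $\alpha\beta\neq d$. The minimax risk is $n^{-\beta(1+\gamma)/(2\beta+d)+o(1)}$, where $\gamma$ is explicit. It jumps across the line $\alpha\beta=d$, beyond which it is a minimum over the possible orders of the critical points of the regression function. A single plug-in rule attains all these exponents. The main tool is a sharp bound on the probability that two observations have nearly the same posterior probability.

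**AMS 2000 subject classifications:** Primary 62C20, 62G08; secondary 62F07, 14P10.

**Keywords and phrases:** Ranking, minimax rates, margin conditions, quantitative Sard theorem.

## 1. Introduction

Fast rates in nonparametric learning rest on three ingredients: smoothness of the regression function, regularity of the marginal distribution and a margin condition. In binary classification, with smoothness $\beta$, margin parameter $\alpha$ and the strong density assumption in $\mathbb R^d$, Audibert and Tsybakov [2] showed that plug-in rules converge at the rate

$$n^{-\frac{\beta(1+\alpha)}{2\beta+d}}, \tag{1.1}$$

which is optimal when $\alpha\beta\le d$. Their margin condition concerns one level of the regression function.

In bipartite ranking all levels matter. Clémençon, Lugosi and Vayatis [5] obtained fast rates for empirical risk minimization. Clémençon and Robbiano [6] introduced a margin condition that is uniform over the levels and proved that plug-in ranking rules attain (1.1). Robbiano [11] attained (1.1) adaptively when $\alpha\beta\le d$, gave a matching lower bound for $\alpha\beta\le1$, and left the other lower bounds open. Later work has treated surrogate losses [1], sparse additive models [7], kernel methods [8] and active sampling [4]. To our knowledge, the minimax rate on the strong density class of [6, 11] has remained unknown for $\alpha\beta>1$.

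We determine its exponent for all $\alpha\beta\ne d$. When $\alpha\beta<d$, the rate (1.1) is optimal. When $\alpha\beta>d$, which is the main case of this paper, a uniform margin condition forces smooth functions to have far fewer near ties than it appears to allow. The parameter $\alpha$ must then be replaced by an explicit number $\gamma$, which exceeds $\alpha$ unless $\alpha=1$. For example, with $\alpha=1/2$ and up to factors $n^{o(1)}$:

- for $d=1$ and $\beta=3$ the minimax rate is $n^{-6/7}$, while (1.1) gives $n^{-9/14}$;
- for $d=3$ and $\beta=12$ it is $n^{-22/27}$, while (1.1) gives $n^{-2/3}$.

The upper bound builds on Yomdin's quantitative approach to Sard's theorem [14, 15]. The lower bound uses Whitney's idea [13] of smooth functions that are critical on a Cantor set.

Section 2 fixes the framework. Section 3 defines $\gamma$ and states the inequality for near ties. Section 4 derives the upper bounds and their adaptive version, and Section 5 gives the lower bounds. All proofs are in the appendices.

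## 2. Theoretical background

### 2.1. Probabilistic setup and notation

Let $(X,Y)$ have law $P$ on $\mathbb R^d\times\{-1,+1\}$, with marginal $\mu$, support $A=\operatorname{supp}\mu$ and regression function $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. We observe $n$ independent copies of $(X,Y)$, and $(X',Y')$ denotes a further copy. We write $\mathcal B(x,r)$ for a Euclidean ball and $\operatorname{vol}$ for Lebesgue measure. Given $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$, and let $\eta_x$ be the Taylor polynomial of degree $\ell$ of $\eta$ at $x$. The array of all derivatives of order $j$ is denoted by $D^j\eta$. We set

$$\delta_n=n^{-\beta/(2\beta+d)}.$$

### 2.2. Bipartite ranking

A ranking rule is a measurable map $r:\mathbb R^d\times\mathbb R^d\to\{-1,1\}$. Its risk is $\mathbb P\{r(X,X')(Y'-Y)<0\}$, and $\mathcal E(r)$ denotes the excess of this risk over its minimum.

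**Lemma 1** (Excess risk, [5]). *For every ranking rule $r$,*
$$\mathcal E(r)=\mathbb E\big[|\eta(X)-\eta(X')|\,\mathbb I\{r(X,X')(\eta(X')-\eta(X))<0\}\big].$$

**Plug-in rules.** An estimator $\hat\eta$ defines the rule $r_{\hat\eta}(x,x')=2\,\mathbb I\{\hat\eta(x')>\hat\eta(x)\}-1$.

### 2.3. Assumptions

Fix a compact set $\mathcal C\subset\mathbb R^d$ with non-empty interior and positive constants $L,C_0,c_0,\mu_{\min},\mu_{\max}$ and $r_0\le1$.

**Complexity assumption.** The function $\eta$ is $\ell$ times continuously differentiable, and $|\eta(x')-\eta_x(x')|\le L\|x'-x\|^\beta$ on $\mathbb R^d$.

**Strong density assumption.** The support $A\subset\mathcal C$ is $(c_0,r_0)$-regular, which means that $\operatorname{vol}(A\cap\mathcal B(x,r))\ge c_0\operatorname{vol}\mathcal B(x,r)$ for $x\in A$ and $r\le r_0$. On $A$, the measure $\mu$ has a density with values in $[\mu_{\min},\mu_{\max}]$.

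**Assumption NA($\alpha$).** For all $x\in A$ and $t>0$, we have $\mathbb P\{|\eta(X)-\eta(x)|\le t\}\le C_0t^\alpha$. Up to the constant, this says that $\mu(\eta\in I)\le C_0|I|^\alpha$ for every interval $I$.

**Definition 2.** For $0<\alpha\le1$ and $\beta>0$, let $\mathcal P_{\alpha,\beta}$ be the class of distributions satisfying these three assumptions. Its minimax risk is
$$\mathcal R_n=\inf_{r_n}\sup_{P\in\mathcal P_{\alpha,\beta}}\mathbb E\,\mathcal E(r_n),$$
where $r_n$ ranges over all data-dependent ranking rules.

This is the class of [11, Definition 13]. It is empty for some values of the constants. We call the constants *loose* if $C_0,\mu_{\max}$ are large enough and $c_0,r_0,\mu_{\min}$ are small enough, given $\alpha,\beta,d,L$ and $\mathcal C$. Our upper bounds hold for all constants, and our lower bounds for loose ones.

## 3. A sharp inequality for near ties

The probability of a near tie and its worst-case value are
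$$Q_P(t)=\mathbb P\{|\eta(X)-\eta(X')|\le t\},\qquad Q^*(t)=\sup_{P\in\mathcal P_{\alpha,\beta}}Q_P(t).$$
If $I$ runs over a grid of intervals of length $t$, the Cauchy–Schwarz inequality gives, for integers $m\ge1$,

$$\sum_I\mu(\eta\in I)^2\le Q_P(t)\le3\sum_I\mu(\eta\in I)^2,\qquad Q_P(mt)\le3m\,Q_P(t). \tag{3.1}$$

Conditioning on $X'$ shows that $Q^*(t)\le C_0t^\alpha$. This is the estimate behind (1.1).

### 3.1. The exponent

**Definition 3.** If $\alpha\beta<d$ or $\alpha=1$, set $\gamma=\alpha$.

If $\alpha\beta>d$ and $\alpha<1$, let $K$ be the largest integer with $K\le d/\alpha$, so that $K<\beta$. Call the numbers $1,\frac12,\dots,\frac1K$ *admissible*. Put $\theta=1/\beta$ and, for admissible $p$,
$$\bar p=p-\theta,\qquad c_p=1+p-\alpha,\qquad z_p=\big(\alpha-p-(d-1)\theta\big)_+,$$
$$\tau_p=\begin{cases}z_p/c_p&\text{if }d=2,\\ \min\{\bar p,\ z_p/c_p\}&\text{if }d\ge3,\end{cases}\qquad\quad \kappa_p=p+\frac{p\,z_p/\bar p+c_p(\tau_p-\bar p)_+}{1+\tau_p}.$$
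Then set
$$\gamma=\begin{cases}\min\{1,\ 2/K\}&\text{if }d=1,\\ \min\{1,\ \alpha+\min_p\kappa_p\}&\text{if }d\ge2.\end{cases}$$

The formula reflects the least favourable distributions. With $p=1/k$, their regression function has the shape $x_0^k+\varphi(y)$ for $(x_0,y)\in\mathbb R\times\mathbb R^{d-1}$. Their support is a union of cones with tips near the hyperplane $x_0=0$. Near ties accumulate at the tips, and $\varphi$ must spread the corresponding values enough to respect NA($\alpha$). If $z_p=0$, the tips can essentially fill the hyperplane. Otherwise they must be thinned to a Cantor set. Part of this loss is recovered by tilting $\varphi$ slightly, over a range of scales measured by $\tau_p$.

For fixed $\beta>d$, the exponent is discontinuous at $\alpha=d/\beta$. Its left limit is $d/\beta$. Its right limit is $\min\{1,d/\beta+1/\ell\}$ if $d\ge2$, and $\min\{1,2/\ell\}$ if $d=1$.

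### 3.2. The inequality

**Theorem 4** (Near ties). *Suppose that $\alpha\beta\ne d$ or $\alpha=1$. Then $Q^*(t)\le t^{\gamma-o(1)}$ as $t\to0$. If the constants are loose, $Q^*(t)=t^{\gamma+o(1)}$.*

On the remaining line we do not identify the exponent, but it already exceeds $\alpha$.

**Proposition 5** (Critical line). *If $\alpha\beta=d$ and $\alpha<1$, there are $C,\varepsilon>0$, depending on the class, such that $Q^*(t)\le Ct^{\alpha+\varepsilon}$ for all $t>0$.*

**Remark 1.** By the usual argument for margin conditions [12], the bound $Q_P(t)\le Ct^a$ is equivalent to Assumption MA($a$) of [11]. That paper suggests that MA and NA might be equivalent. They are not: for uniform $X$ on $[0,1]$, the function $\eta(x)=x^2$ satisfies MA($a$) for all $a<1$, but NA($a$) only for $a\le1/2$. Theorem 4 gives the sharp relation. Uniformly on $\mathcal P_{\alpha,\beta}$ with loose constants, MA($a$) holds for every $a<\gamma$ and for no $a>\gamma$.

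## 4. Minimax rates

### 4.1. Known smoothness

For $b>0$, let $\hat\eta_b$ be the truncated local polynomial estimator of [2]. We take the uniform kernel, the largest degree strictly below $b$, and the bandwidth $n^{-1/(2b+d)}$.

We use [2, Theorem 3.2], which says the following. Under the complexity and strong density assumptions, the estimator $\hat\eta$ of degree $\ell$ and small enough bandwidth $h$ satisfies

$$\mathbb P\{|\hat\eta(x)-\eta(x)|\ge t\}\le C_1\exp(-C_2nh^dt^2) \tag{4.1}$$

for $\mu$-almost all $x$ and all $t>C_3h^\beta$. If $h=n^{-1/(2\beta+d)}$, it holds for all $t>0$. The constants depend only on the class.

**Theorem 6** (Upper bound). *For all large $n$ and all $P\in\mathcal P_{\alpha,\beta}$, we have $\mathbb E\,\mathcal E(r_{\hat\eta_\beta})\le C\delta_nQ_P(\delta_n)$. Hence, if $\alpha\beta\neq d$ or $\alpha=1$,*
$$\sup_{P\in\mathcal P_{\alpha,\beta}}\mathbb E\,\mathcal E(r_{\hat\eta_\beta})\le n^{-\frac{\beta(1+\gamma)}{2\beta+d}+o(1)}.$$

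### 4.2. Unknown smoothness

The oracle inequality of [11] has a remainder of order at least $n^{-(1+\alpha)/(2+\alpha)}$, which is too large when $\alpha\beta>d$. We use Lepski's method [9] instead, as was done for classification in [10]. Let $b$ range over the grid $\{i/\log n:1\le i\le\log^2n\}$, and put $t_b=n^{-b/(2b+d)}\log n$. Let $\hat b(x)$ be the largest $b$ such that
$$|\hat\eta_b(x)-\hat\eta_{b'}(x)|\le2t_{b'}\quad\text{for all grid points }b'\le b,$$
and set $\tilde\eta(x)=\hat\eta_{\hat b(x)}(x)$. This estimator uses neither $\alpha$, $\beta$ nor the constants of the class.

**Theorem 7** (Adaptivity in $\alpha$ and $\beta$). *For every $(\alpha,\beta)$, all large $n$ and all $P\in\mathcal P_{\alpha,\beta}$,*
$$\mathbb E\,\mathcal E(r_{\tilde\eta})\le C(\log n)^2\,\delta_nQ_P(\delta_n).$$
*In particular, $r_{\tilde\eta}$ attains all the exponents of Theorem 6 simultaneously.*

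## 5. Lower bounds

**Theorem 8** (Minimax lower bound). *Let the constants be loose. If $\alpha\beta<d$ or $\gamma=1$, then $\mathcal R_n\ge c\,\delta_n^{1+\gamma}$ for large $n$. If $\alpha\beta>d$, then $\mathcal R_n\ge\delta_n^{1+\gamma+o(1)}$.*

Together with Theorem 6, Proposition 5 and the bound $Q^*(t)\le C_0t^\alpha$, this gives the main result.

**Corollary 9** (Minimax exponent). *Let the constants be loose. If $\alpha\beta\ne d$ or $\alpha=1$, then*
$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac{\beta(1+\gamma)}{2\beta+d}.$$
*Moreover, $\mathcal R_n$ has the order (1.1) if $\alpha\beta<d$ or $\alpha=1$. In every other case it is smaller by a power of $n$.*

**Remark 2.** For $d=1$ and $\alpha<1$, it follows that the condition $\alpha\beta\le1$ in [11, Theorem 16] has to be a strict inequality.

## 6. Conclusion

Under the strong density assumption, ranking has the classification rate (1.1) when $\alpha\beta<d$. Beyond this threshold, the exponent depends on how many degenerate critical points a smooth function can have while satisfying a margin condition at every level. We have computed this exponent in all dimensions and attained it adaptively. Two finer questions are left open: the exact exponent on the line $\alpha\beta=d$ with $\alpha<1$, and the size of the factor $n^{o(1)}$ when $\alpha\beta>d$.

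## Appendix A: Proofs

### Preliminaries

In this appendix, $c$ and $C$ depend only on the class. Comparing the polynomials $\eta_x$ and $\eta_{x'}$ on $\mathcal B(x',\|x'-x\|)$ gives

$$|D^i(\eta-\eta_x)(x')|\le C\|x'-x\|^{\beta-i},\qquad0\le i\le\ell. \tag{A.1}$$

For $x\in A$, the polynomial $\eta_x$ is bounded by $1+L$ on $A\cap\mathcal B(x,r_0)$, a set of volume at least $c$. By the Remez inequality its coefficients are bounded. Hence the derivatives of $\eta$ up to order $\ell$ are uniformly bounded on a neighbourhood of $\mathcal C$.

We need two facts from [15, Chapters 4 and 5]. Let $V$ be a semialgebraic subset of a ball of radius $\rho$ in $\mathbb R^d$, described by boundedly many polynomials of bounded degree. The following hold with $C$ depending only on $d$ and these bounds.

- **(S1)** $V$ has at most $C$ connected components. Any two points of a component are joined in $V$ by a piecewise $C^1$ path of length at most $C\rho$.
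- **(S2)** If $\dim V\le k$ and $\rho'\le\rho$, then $V$ is covered by $C(\rho/\rho')^k$ balls of radius $\rho'$.

The frontier $\overline V\setminus V$ also has a bounded description, and its dimension is smaller than that of $V$ [3].

### Proof of the upper bound in Theorem 4

The case $\gamma=\alpha$ is immediate, so let $\alpha\beta>d$ and $\alpha<1$. Take a sequence of distributions in the class and numbers $\delta\to0$ along which $\log Q_P(\delta)/\log\delta$ converges. We must show that the limit is at least $\gamma$, and we may pass to subsequences freely.

Write $a\lessapprox b$ if $a\le\delta^{-o(1)}b$, uniformly over the points, cubes and intervals involved. Write $a\approx b$ if also $b\lessapprox a$. A *$\lambda$-cube* is a dyadic cube with side in $[\delta^\lambda,2\delta^\lambda)$, and a *$u$-interval* is defined in the same way in $\mathbb R$.

**Step 1: a profile for the derivatives.** Let $\beta'=\min\{\beta,K+1\}$, so that $\alpha\beta'>d$. Suppose that $x\in A$, $R\le r_0$ and $|D^j\eta(x)|\le R^{\beta'}$ for $1\le j\le K$. Then $\eta$ oscillates by at most $CR^{\beta'}$ on $\mathcal B(x,R)$. The density and noise assumptions give $cR^d\le CR^{\alpha\beta'}$, so $R\ge c$. Thus $\max_{1\le j\le K}|D^j\eta|\ge c$ on $A$.

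Partition $A$ according to the dyadic sizes of $|D^j\eta|\vee\delta$ for $1\le j\le K$. There are $\lessapprox1$ parts. By (3.1), one part $E$ satisfies
$$Q_P(\delta)\lessapprox\sum_I\mu(E\cap\eta^{-1}I)^2,$$
where $I$ runs over the $1$-intervals. Along a subsequence, $|D^j\eta|\vee\delta\approx\delta^{a_j}$ on $E$, with $a_j\in[0,1]$ and $\min_ja_j=0$. Define
$$\varrho(u)=\max_{1\le j\le K}\frac{u-a_j}j,\qquad0\le u\le1.$$
This function is convex with admissible slopes. It satisfies $\varrho(0)=0$ and $\varrho(u)\ge u/K$. Call $u\in(0,1)$ *regular of order $j$* if $j$ alone attains the maximum.

Let $t=\delta^u$, $r=\delta^{\varrho(u)}$, $x\in E$ and $\|x'-x\|\le Cr$. Taylor's formula and (A.1) give

$$|\eta(x')-\eta(x)|\lessapprox t,\qquad|D^i\eta(x')|\lessapprox t/r^i\quad(1\le i\le\ell). \tag{A.2}$$

If $u$ is regular of order $j$, then for some $\varepsilon>0$ and all $i\ne j$ with $1\le i\le\ell$,

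$$|D^j\eta(x)|\approx t/r^j,\qquad|D^i\eta(x)|\lessapprox\delta^\varepsilon t/r^i,\qquad|D^j\eta(x')-D^j\eta(x)|\lessapprox\delta^\varepsilon t/r^j. \tag{A.3}$$

Let $N(\lambda,J)$ be the number of $\lambda$-cubes meeting $E\cap\eta^{-1}J$, and let $N(\lambda)=N(\lambda,\mathbb R)$. For $u$-intervals $J$, put
$$m_u(J)=\delta^{d\varrho(u)}N(\varrho(u),J),\qquad S(u)=\sum_Jm_u(J)^2.$$
By regularity of $A$, the $r$-neighbourhood of $E\cap\eta^{-1}J$ has mass at least $c\,m_u(J)$. By (A.2), $\eta$ maps it into an interval of length $\lessapprox t$. Therefore

$$m_u(J)\lessapprox\delta^{\alpha u}. \tag{A.4}$$

Also by (A.2), a $\varrho(u')$-cube is counted for $\lessapprox1$ of the $u'$-intervals $I$. So for $u\le u'$,

$$\sum_{I\subset J}m_{u'}(I)\lessapprox\delta^{d\varrho(u')}N(\varrho(u'),J)\lessapprox m_u(J). \tag{A.5}$$

In particular, $S(u')\lessapprox S(u)\lessapprox1$.

**Step 2: removing the order one.** Let $u$ be regular of order $1$. By (A.3), the preimage of a $1$-interval fills a fraction $\lessapprox\delta^{1-u}$ of any $\varrho(u)$-cube meeting $E$. Hence $Q_P(\delta)\lessapprox\delta^{1-u}S(u)$. This inequality also holds trivially for $u=1$.

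Let $u_1$ be the infimum of the regular points of order $1$, with $u_1=1$ if there are none. If $u_1=0$ we are done. Otherwise it suffices to prove, for each regular $U<u_1$, that

$$S(U)\lessapprox\delta^{\gamma U} \tag{A.6}$$

along a subsequence. Indeed, letting $U$ and $u$ tend to $u_1$ then bounds the limit from below by $1-u_1+\gamma u_1\ge\gamma$. Fix such a $U$. Its order is some $j\ge2$.

**Step 3: $E$ has codimension at least one.** *If $0\le\lambda\le\lambda'\le\varrho(U)$, then inside any $\lambda$-cube the set $E$ meets $\lessapprox\delta^{-(d-1)(\lambda'-\lambda)}$ of the $\lambda'$-cubes.*

Such bounds multiply over consecutive ranges, and the trivial exponent $d$ may be used on arbitrarily short ranges. So we may assume that $\lambda=\varrho(u)$ and $\lambda'=\varrho(u')$, where $u,u'$ are regular of the same order $i\ge2$.

Consider a $\lambda$-cube meeting $E$. By (A.3), some derivative $\phi$ of $\eta$ of order $i-1$ has a partial derivative of constant sign and size $\approx\delta^{a_i}$ on this cube. By (A.2) at $u'$, we have $|\phi|\lessapprox\delta^{a_i+\lambda'}$ on each $\lambda'$-cube meeting $E$. By Fubini's theorem, these cubes have total volume $\lessapprox\delta^{(d-1)\lambda+\lambda'}$ inside the $\lambda$-cube. This proves the claim.

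If $d=1$, it follows that $S(U)\lessapprox\delta^{2\varrho(U)}\le\delta^{2U/K}$, which gives (A.6). From now on, $d\ge2$.

**Step 4: the tangential gradient.** Put $t=\delta^U$ and $r=\delta^{\varrho(U)}$. For $x\in E$, choose a multi-index $\nu$ with $|\nu|=j-1$ and $|\nabla\partial^\nu\eta(x)|\approx t/r^j$. By (A.3), $\partial^\nu\eta$ vanishes at some $\bar x\in\mathcal B(x,r)$.

For a function $f$, let $\nabla_\nu f$ be the component of $\nabla f$ orthogonal to $\nabla\partial^\nu f$. Split $E$ according to $\nu$ and the dyadic size of $|\nabla_\nu\eta(\bar x)|\vee\delta$, and keep the part with the largest $S(U)$. This changes $S(U)$ by a factor $\approx1$ and preserves (A.2)–(A.5) and Step 3. We may thus assume that $\nu$ is fixed and that
$$|\nabla_\nu\eta(\bar x)|\vee\delta\approx\delta^G\quad(x\in E).$$
Here $U-\varrho(U)\le G\le1$, by (A.2).

Let $T$ be a $\lambda$-cube with $\lambda\le\varrho(U)$. Put $\rho=\delta^\lambda$, and let $\Pi$ be the Taylor polynomial of $\eta$ at the centre of $T$. Let $V$ be the smooth hypersurface $\{\partial^\nu\Pi=0,\ \nabla\partial^\nu\Pi\ne0\}$, restricted to the concentric open ball of radius $C\rho$. The gradient of $\Pi$ along $V$ is $\nabla_\nu\Pi$.

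*If $(\beta-1)\lambda>U-\varrho(U)$, then every $x\in E\cap T$ is within $2r$ of a point $z\in V$ with*

$$|\Pi(z)-\eta(x)|\lessapprox\rho^\beta+t,\qquad|\nabla_\nu\Pi(z)-\nabla_\nu\eta(\bar x)|\lessapprox\rho^{\beta-1}. \tag{A.7}$$

To see this, note that $\epsilon=\rho^{\beta-1}r/t$ is a positive power of $\delta$. Since $r\le\rho$, (A.1) gives $|D^i(\Pi-\eta)|\le C\epsilon t/r^i$ on the ball for $1\le i\le\ell$. Hence $|D^i\Pi|\lessapprox t/r^i$ on $\mathcal B(x,2r)$ for all $i\ge1$.

At $\bar x$ we have $|\partial^\nu\Pi|\le C\epsilon t/r^{j-1}$ and $|\nabla\partial^\nu\Pi|\approx t/r^j$. So $\partial^\nu\Pi$ has a zero $z$ at distance $\lessapprox\epsilon r$ from $\bar x$. The directions of $\nabla\partial^\nu\Pi(z)$ and $\nabla\partial^\nu\eta(\bar x)$ differ by $\lessapprox\epsilon$. The vectors $\nabla\Pi(z)$ and $\nabla\eta(\bar x)$ have norm $\lessapprox t/r$ and differ by $\lessapprox\epsilon t/r=\rho^{\beta-1}$. This gives the second bound in (A.7). The first follows from (A.1) and (A.2).

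**Step 5: a small tangential gradient gives few values.** *The set $\eta(E\cap T)$ is covered by $\lessapprox1$ intervals of length $\rho^\beta+\rho\delta^G+t$.*

If $(\beta-1)\lambda>U-\varrho(U)$, the points $z$ lie in $V\cap\{|\nabla_\nu\Pi|\le g\}$ for some $g\lessapprox\delta^G+\rho^{\beta-1}$. By (S1), $\Pi$ maps this set into $C$ intervals of length $Cg\rho$, and (A.7) gives the claim. Otherwise $t/r\le\rho^{\beta-1}$. Then $E\cap T\subset T\cap\{|\nabla\Pi|\le g\}$ with $g\lessapprox\rho^{\beta-1}$, and we apply (S1) to this set.

Define
$$u_*=\min\{U,\ G/(1-\theta)\}>0,\qquad\sigma(u)=\max\{\theta u,\ u-(1-\theta)u_*\}.$$
On $[0,U]$ we have $\sigma\le\varrho$, $\beta\sigma(u)\ge u$ and $\sigma(u)+G\ge u$. Summing over the $u$-intervals $J$ therefore gives

$$\sum_JN(\sigma(u),J)\lessapprox N(\sigma(u)),\qquad0\le u\le U. \tag{A.8}$$

**Step 6: a large tangential gradient gives thin level sets.** *Suppose that $u_*<U$ and $\theta u_*\le\lambda\le\lambda'\le\sigma(U)=U-G$. Let $I$ be a $U$-interval. Inside any $\lambda$-cube, $E\cap\eta^{-1}I$ meets $\lessapprox\delta^{-(d-2)(\lambda'-\lambda)}$ of the $\lambda'$-cubes.*

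The number $\theta u_*=G/(\beta-1)$ is the repelling fixed point of $\lambda\mapsto\beta\lambda-G$. Splitting the range as in Step 3, we may assume that $\lambda>\theta u_*$ and $\lambda'\le\beta\lambda-G$. Then (A.7) applies, $G<1$, and $\rho^{\beta-1}$ is smaller than $\delta^G$ by a power of $\delta$.

Fix $a\in I$. The points $z$ attached to $E\cap T\cap\eta^{-1}I$ lie in the manifold $V'=V\cap\{|\nabla_\nu\Pi|>g\}$ for some $g\approx\delta^G$. They satisfy $|\Pi(z)-a|\lessapprox\delta^{G+\lambda'}$.

Starting from $z$, follow the unit-speed gradient flow of $\Pi$ on $V'$ towards the level $a$. After a length $\lessapprox\delta^{\lambda'}$, it reaches either $V'\cap\{\Pi=a\}$ or the frontier of $V'$. Both sets have dimension at most $d-2$. Since $r\le\delta^{\lambda'}$, the claim follows from (S2).

**Step 7: inequalities between exponents.** By Helly's selection theorem, we may assume that $S(U)\approx\delta^\chi$ and $N(\lambda)\approx\delta^{v(\lambda)-d\lambda}$ for $0\le\lambda\le\varrho(U)$. Then $v(0)=0$, and $v(\lambda)-\lambda$ is nondecreasing by Step 3. Put
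$$W(u)=\alpha u-d\sigma(u)+v(\sigma(u)).$$
By (A.8), the number of $u$-intervals meeting $\eta(E)$ is $\lessapprox N(\sigma(u))$. Combining this with (A.4) gives

$$v(\varrho(u))\ge W(u),\qquad0\le u\le U. \tag{A.9}$$

The bound $S(U)\le\max_Im_U(I)\cdot\sum_Im_U(I)$ gives

$$\chi\ge\alpha U+v(\varrho(U)). \tag{A.10}$$

Now let $u_*<U$ and $u\in[u_*,U]$. Let $J$ be a $u$-interval and $I\subset J$ a $U$-interval. Apply Step 6 from $\sigma(u)$ to $\sigma(U)$, and then Step 3 up to $\varrho(U)$. This yields
$$m_U(I)\lessapprox N(\sigma(u),J)\,\delta^{\varrho(U)+\sigma(U)+(d-2)\sigma(u)}.$$
By (A.5), Step 3 and (A.4), we also have $\sum_{I\subset J}m_U(I)\lessapprox\delta^{\alpha u+\varrho(U)-\varrho(u)}$. Multiply the two bounds and sum over $J$ using (A.8):

$$\chi\ge W(u)+2\varrho(U)-\varrho(u)+\sigma(U)+(d-2)\sigma(u). \tag{A.11}$$

These relations are homogeneous, so we can rescale them to make $u_*=1$. The next lemma then gives (A.6) and completes the proof. □

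### Solving the inequalities

**Lemma 10.** *Let $d\ge2$, $U\ge1$ and $\sigma(u)=\max\{\theta u,u-1+\theta\}$. Let $\varrho\ge\sigma$ be convex and piecewise linear on $[0,U]$, with admissible slopes and $\varrho(0)=0$. Let $v(0)=0$, with $v(\lambda)-\lambda$ nondecreasing. Assume (A.9) and (A.10). If $U>1$, assume also (A.11) for $1\le u\le U$. Then $\chi\ge\gamma U$.*

We first record some identities, which Appendix B also uses. Put
$$B=\alpha-d\theta>0,\qquad s_p=\frac{dp-\alpha}{\bar p}=d-\frac B{\bar p}\ge0,\qquad W_p=\frac{Bp}{\bar p}=\alpha-\theta s_p.$$
Then $z_p=(B-\bar p)_+=(d-1-s_p)_+\,\bar p$.

Call $p$ *exceptional* if $\tau_p>\bar p$. This means that $d=2$ and $s_p<\alpha-p$. Since $s_{1/k}\ge d-k\alpha\ge\alpha$ for $k<K$, only $1/K$ can be exceptional. For every other $p$ we have $\tau_p=\min\{\bar p,z_p/c_p\}$.

Set $e_p=c_p(\tau_p-\bar p)_+$, which equals $(\alpha-p-s_p)\bar p$ in the exceptional case. If $z_p>0$, then

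$$(1+\tau_p)\kappa_p=W_p+p\tau_p+e_p,\qquad p<\kappa_p\le W_p\le\alpha. \tag{A.12}$$

The bound $\kappa_p\le W_p$ holds because $\kappa_p$ is a weighted mean of $W_p$, $p$ and $\alpha-s_p$.

*Proof of Lemma 10.* Put $\kappa=\gamma-\alpha$, $\tau=U-1$ and $H=\chi-\gamma U$. We must show that $H\ge0$. An admissible $p<\kappa$ has $z_p>0$, so (A.12) gives

$$W_p\ge\kappa,\qquad W_p-\kappa+e_p\ge(\kappa-p)\tau_p. \tag{A.13}$$

Suppose that $\varrho(u)\le pu$ on $[0,u_0]$, where $u_0\le1$. On this interval, (A.9) gives $W(u)=Bu+v(\theta u)\ge Bu+W(\theta u/p)$. Iterating, we obtain

$$W(u)\ge W_pu\qquad(0\le u\le u_0). \tag{A.14}$$

Hence $v(\lambda)\ge(d-s_p)\lambda$ for $\lambda\le pu_0$, and so

$$W(1+w)\ge W_p+(\alpha-s_p)w\qquad(0\le w\le\min\{\tau,pu_0-\theta\}). \tag{A.15}$$

Let $q$ be the smallest admissible number with $q\ge\varrho(1)$, and put $y=q-\varrho(1)$. The slopes of $\varrho$ beyond $1$ are at least $q$.

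Suppose first that $q\ge\kappa$. The slopes below $\kappa$ occupy an interval $[0,u_0]$ with $0\le u_0\le1$. Applying (A.13) and (A.14) to the largest of them, if there is one, gives $v(\varrho(u_0))\ge\kappa u_0$. So $v(\varrho(U))\ge\kappa U$, and (A.10) gives $H\ge0$.

From now on, $\zeta=\kappa-q>0$. Note that $q+\kappa\le c_q\le1$. Using (A.9)–(A.11) at $u=1+w$, with $0\le w\le\tau$, we get

$$H\ge W(1+w)-qw-\kappa-\zeta\tau+\big(c_q\tau+(d-2)w-z_q-y\big)_+. \tag{A.16}$$

For $\tau=0$ the last term vanishes, so (A.11) is not needed. We deduce that

$$H\ge W(1)-\kappa-\zeta\xi,\qquad\xi=\min\{\bar q-y,\ (z_q+y)/c_q\}. \tag{A.17}$$

Indeed, the choice $w=0$ gives this bound with $\min\{\tau,(z_q+y)/c_q\}$ in place of $\xi$. If $\tau\ge\bar q-y$, we may also take $w=\bar q-y$. Then $\sigma(1+w)=\varrho(1)$, so (A.9) gives
$$W(1+w)\ge W(1)+z_q+y+(\alpha+1-d)w.$$
Now (A.16) yields $H\ge W(1)-\kappa-c_qw+(c_q-\zeta)\tau\ge W(1)-\kappa-\zeta w$. This proves (A.17).

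If $y=0$ and $q$ is not exceptional, then $\xi=\tau_q$ and $W(1)\ge W_q$, so (A.13) gives $H\ge0$. If $y=0$ and $q$ is exceptional, put $p=q$ and $u_0=1$, and go to Case 3 below.

If $y>0$, let $p$ be the next admissible number below $q$, and put $\Delta=q-p=pq$. Then $q$ is not exceptional. On $[0,1]$ we have $\varrho(u)\le\max\{pu,qu-y\}$. Replacing $\varrho$ there by this function preserves all the hypotheses. Its break point is $u_0=y/\Delta<1$. Since $B\ge\bar q$,

$$W_p-W_q=\frac{B\theta\Delta}{\bar p\,\bar q}\ge\frac{\theta\Delta}{\bar p}. \tag{A.18}$$

*Case 1: $pu_0<\theta$.* Here $\varrho((\theta+y)/q)=\theta$. By (A.9) and (A.14),
$$W(1)\ge B+W_q(\theta+y)/q\ge W_q+y.$$
Also $\zeta\xi\le\zeta\tau_q+y$. So (A.17) and (A.13) give $H\ge0$.

*Case 2: $pu_0\ge\theta$ and $p$ is not exceptional.* By (A.15), $W(1)\ge W_p$. Suppose that $H<0$, so that $W_p-\kappa<\zeta\xi$.

By (A.13) for $p$, we have $(\zeta+\Delta)\tau_p<\zeta\xi$. Since $\xi\le z_p/c_p$, this forces $\tau_p=\bar p$. The bound $\xi\le\bar p+\Delta-y$ then gives $\zeta y<\Delta(\zeta-\bar p)$.

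By (A.13) for $q$, we have $W_p-W_q<\zeta(\xi-\tau_q)\le\zeta y/c_q$. With (A.18) and $c_q>2q$, it follows that
$$\zeta>\bar p+c_q\theta/\bar p\ge p+\theta.$$
It also follows that $\tau_q<\xi\le\bar q$, so $z_q=c_q\tau_q$. Hence
$$\zeta\le\kappa_q-q=\frac{qc_q\tau_q}{\bar q(1+\tau_q)}\le\frac q{1+\bar q}=p+\frac{p\theta}{1+\bar q}\le p+\theta,$$
a contradiction.

*Case 3: $pu_0\ge\theta$ and $p$ is exceptional.* Now $d=2$. By (A.15) and (A.16), $H$ is at least
$$\Phi_q(u_0,\tau)=W_p-\kappa+(\alpha-s_p-q)_+\min\{\tau,pu_0-\theta\}-(\kappa-q)\tau+\big(c_q\tau-z_p+(q-p)(1-u_0)\big)_+.$$
The function $\Phi_p(1,\cdot)$ is concave on $[0,\tau_p]$ and nondecreasing afterwards. By (A.13) it is nonnegative at $0$ and at $\tau_p$, and hence everywhere. This settles the case $y=0$.

For $q>p$ we have $\Phi_q(1,\tau)\ge\Phi_p(1,\tau)\ge0$. Moreover, by (A.18) and (A.13),
$$\Phi_q(\theta/p,\tau)\ge W_p-\kappa-\zeta\,(z_q+\theta\Delta/p)/c_q\ge W_q-\kappa-\zeta\tau_q\ge0.$$
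In the strip $\theta/p\le u_0\le1$, $\tau\ge0$, the last term of $\Phi_q$ vanishes on a trapezoid. There $\Phi_q$ is concave, and we have just shown that it is nonnegative at the four vertices. Outside the trapezoid it is nondecreasing in $\tau$. So $\Phi_q\ge0$. □

### Proof of Proposition 5

Here $\beta>1$. Let $x\in A$, $R\le r_0$ and $M=\sup_{\mathcal B(x,R)}|\nabla\eta|$. The assumptions give $cR^d\le C(RM)^\alpha$, so $M\ge cR^{\beta-1}$.

By (A.1), on the unit ball the field $\nabla\eta(x+R\,\cdot)/M$ is a polynomial plus a term bounded in $C^{\beta-1}$. The sum is bounded by $1$, so the polynomial is bounded too, and the field is uniformly Hölder continuous. Thus $|\nabla\eta|\ge M/2$ on a ball of radius $cR$ inside $\mathcal B(x,R)$.

Let $Z=\{x\in A:|\nabla\eta(x)|<g\}$, with $g$ small, and fix a large integer $m$. By the above, every cube with side between $Cg^{1/(\beta-1)}$ and $r_0$ has one of its $m^d$ congruent subcubes disjoint from $Z$. Iterating gives $\mu(Z)\le Cg^{\varepsilon'}$ for some $\varepsilon'>0$.

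Cover $A\setminus Z$ by $C\rho^{-d}$ cubes of side $\rho=cg^{1/\min\{1,\beta-1\}}$ that meet it. On each cube some directional derivative of $\eta$ is at least $g/2$. So $\mu(\{\eta\in I\}\setminus Z)\le C|I|/(g\rho)$ for every interval $I$. Splitting according to whether $X\in Z$, we get
$$Q_P(t)\le Ct^\alpha g^{\varepsilon'}+Ct/(g\rho).$$
Since $\alpha<1$, it suffices to take $g$ equal to a small positive power of $t$. □

### Proof of Theorem 6

We use the peeling argument of [2]. A plug-in rule misorders $x$ and $x'$ only if its error at one of them is at least $|\eta(x)-\eta(x')|/2$. By Lemma 1, (4.1) and (3.1),
$$\mathbb E\,\mathcal E(r_{\hat\eta_\beta})\le C\sum_{m\ge1}m\delta_n\,e^{-c(m-1)^2}Q_P(m\delta_n)\le C\delta_nQ_P(\delta_n).$$
Theorem 4 gives the second statement. □

### Proof of Theorem 7

Let $b_*$ be the largest grid point not exceeding $\beta$. Then $t_{b_*}\le C\delta_n\log n$.

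For $b\le b_*$, put $\beta'=\min\{\beta,\lceil b\rceil\}$. After multiplication by a cutoff equal to $1$ on $\mathcal C$, the function $\eta$ satisfies the complexity assumption with exponent $\beta'$ and a bounded constant. Only finitely many $\beta'$ occur, so (4.1) applies to every $\hat\eta_b$ with uniform constants.

Hence, for large $n$ and almost every $x$, with probability at least $1-n^{-2}$ we have $|\hat\eta_b(x)-\eta(x)|\le t_b$ for all $b\le b_*$. On this event $\hat b(x)\ge b_*$, and so $|\tilde\eta(x)-\eta(x)|\le3t_{b_*}$. Lemma 1 gives
$$\mathbb E\,\mathcal E(r_{\tilde\eta})\le6t_{b_*}Q_P(6t_{b_*})+2n^{-2}.$$
We conclude by (3.1), which also shows that $Q_P(\delta_n)\ge\delta_n/6$. □

## Appendix B: Lower bounds

We prove Theorem 8 and the lower bound in Theorem 4.

### Reduction to a construction

Let $\delta=h^\beta$ be small. A *$\delta$-model* is a pair $(A,F)$ with the following properties, where $c$ and $C$ depend only on $\alpha,\beta,d$.

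1. The set $A\subset[-1,2]^d$ is non-empty, compact and $(c,c)$-regular.
2. The function $F$ has $C^\beta$ norm at most $C$ on $[-2,3]^d$.
3. For every interval $I$ and every smooth $g$ with $|g|\le\delta$ and $|\nabla g|\le\delta/(4h)$,
$$\operatorname{vol}\{x\in A:F(x)+g(x)\in I\}\le C|I|^\alpha.$$

Here the $C^\beta$ norm bounds the derivatives up to order $\ell$ and the $(\beta-\ell)$-Hölder seminorm of $D^\ell F$. Let $Q_F(t)$ be the volume of $\{(x,x')\in A^2:|F(x)-F(x')|\le t\}$.

**Lemma 11.** *Let the constants be loose. Every $\delta$-model gives $Q^*(\delta)\ge cQ_F(\delta)$, and every $\delta_n$-model gives $\mathcal R_n\ge c\,\delta_nQ_F(\delta_n)$.*

*Proof.* After a fixed change of scale and origin, we may assume that $\mathcal C\supset[-1,8]^d$. Let $A'$ be the translate of $A$ by $(6,0,\dots,0)$, and let $\mu$ be uniform on $A\cup A'$. Using fixed cutoffs, define $\eta_0$ to be $1/2+\epsilon_1F$ on $A$ and the translate of this function on $A'$.

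Take a grid of side $h$, and let $T_i$ be its cubes meeting $A$. Let $\psi_i$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, supported in $T_i$ and equal to $1$ on the concentric cube $T_i'$ of half the side. For signs $\omega_i$, put
$$\eta_\omega=\eta_0+\epsilon_1\epsilon_2\delta\sum_i\omega_i\psi_i.$$
For small fixed $\epsilon_1,\epsilon_2$, the functions $\eta_0$ and $\eta_\omega$ take values in $[1/4,3/4]$. By properties 1–3, they define distributions in $\mathcal P_{\alpha,\beta}$. The function $\eta_0$ gives the first claim.

Now let $\delta=\delta_n$. Consider the pairs $(x,x')\in\bigcup_iT_i'\times A'$ with $|\eta_0(x)-\eta_0(x')|\le\epsilon_1\epsilon_2\delta/2$. Averaging over shifts of the grid and using (3.1), we can make their $\mu\otimes\mu$-measure at least $cQ_F(\delta)$. For such a pair with $x\in T_i'$, the difference $\eta_\omega(x)-\eta_\omega(x')$ has sign $\omega_i$ and modulus at least $\epsilon_1\epsilon_2\delta/2$.

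We finish with Assouad's argument. The laws of two samples that differ only in $\omega_i$ have Kullback–Leibler divergence at most $C\epsilon_2^2nh^d\delta^2=C\epsilon_2^2\le1/2$. By Pinsker's inequality, for uniform $\omega$ every rule misorders each of these pairs with probability at least $1/4$. Lemma 1 gives the second claim. □

If $\gamma=1$ and $\beta\ge1$, take $A=[0,1]^d$ and $F(x)=x_1$, for which $Q_F(\delta)\ge c\delta$. Two cases remain.

### The case $\alpha\beta<d$

Build nested subsets of $[0,1]$ as follows. Level $j$ has $2^j$ intervals of length $2^{-j-1}(1+\frac1{j+1})$, placed at the two ends of the intervals of level $j-1$. The gaps at level $j$ are at least $2^{-j}/(j(j+1))$. Every later level fills at least half of each interval. Taking products gives $2^{jd}$ cubes at level $j$.

Label the children of each cube by $0,\dots,2^d-1$. Let $F_j$ be a smooth function equal to the label on each cube of level $j$, with $C^\beta$ norm at most $C(j^22^j)^\beta$. Put $w=2^{-d/\alpha}$, choose $J$ with $w^{J+1}<\delta\le w^J$, and set
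$$F(x)=\sum_{j=1}^Jw^jF_j(x)+\delta\sin(x_1/h).$$
Its $C^\beta$ norm is bounded because $\beta<d/\alpha$.

In each cube of level $J$, keep the complete slabs on which $\cos(x_1/h)\ge1/2$, and let $A$ be the union of these slabs. Since $2^{-J}/h\to\infty$, they fill a fixed fraction of each cube, and $A$ is regular.

On distinct cubes of level $j$, the partial sums up to $j$ differ by at least $w^j$. The remaining sum is at most $w^j$. So an interval $I$ with $\delta\le|I|\le1$ receives values of $F+g$ from boundedly many cubes of a level $j$ with $w^j\asymp|I|$. Their volume is at most $C2^{-jd}\le C|I|^\alpha$.

If $|I|<\delta$, boundedly many cubes of level $J$ are involved. On each slab $\partial_1(F+g)\ge\delta/(4h)$, so the volume is at most $C\delta^\alpha|I|/\delta\le C|I|^\alpha$.

Thus $(A,F)$ is a $\delta$-model. Pairs in the same cube of level $J$, together with (3.1), give $Q_F(\delta)\ge c2^{-Jd}\ge c\delta^\alpha$.

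### The case $\alpha\beta>d$ and $\gamma<1$

**Lemma 12** (Cones). *Let $2\le k\le K$, $\delta\le r^k$ and $r\le1/2$. Let $E\subset[0,1]^{d-1}$ be finite and non-empty. Let $\varphi$ have $C^\beta$ norm at most $1$ and be affine near each point of $E$, with gradient of norm at most $r^{k-1}$ there. Suppose that, for all $\rho\in[r,1]$ and all intervals $I$ of length $\rho^k$,*

$$E\cap\varphi^{-1}I\ \text{ is covered by at most }\rho^{k\alpha-d}\text{ cubes of side }\rho. \tag{B.1}$$

*Then the following pair is a $\delta$-model:*
$$A=\bigcup_{e\in E}\{(x_0,y):r\le x_0\le1,\ \|y-e\|_\infty\le x_0\},\qquad F(x_0,y)=x_0^k+\varphi(y).$$

*Proof.* Each truncated cone is convex and contains a ball of fixed radius. It is therefore regular, and so is the union. Property 2 is clear.

Let $\rho\in[r,1]$. On the part of the cone of $e$ where $x_0\le2\rho$, Taylor's formula gives $|F+g-\varphi(e)|\le C\rho^k$. Let $|I|=t\le\rho^k$. By (B.1), the points of $A$ with $x_0\le2\rho$ and $F+g\in I$ project onto a set of $y$ with volume at most $C\rho^{k\alpha-1}$.

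Taking $\rho=t^{1/k}$ bounds the contribution of $x_0\le2t^{1/k}$ by $Ct^\alpha$ when $r^k\le t\le1$. The other points lie in dyadic layers $\rho\le x_0\le2\rho$ with $\rho\ge\max\{r,t^{1/k}\}$. On such a layer $\partial_{x_0}(F+g)\ge\rho^{k-1}$, because $r^{k-1}\ge\delta/h$. The layer therefore contributes at most $Ct\rho^{k(\alpha-1)}$. Since $\alpha<1$, these terms sum to at most $Ct^\alpha$. □

If $d=1$, there is no variable $y$. Take $k=K$, $r=\delta^{1/K}$, $A=[r,1]$ and $F(x_0)=x_0^K$. Condition (B.1) holds since $K\alpha\le1$. The interval $[r,2r]$ gives $Q_F(\delta)\ge c\delta^{2/K}$, as required.

Now let $d\ge2$. We select the order $k=1/p$, prescribe the dimension of $E$ at each scale, and then build $E$ and $\varphi$.

**Lemma 13** (Choice of the order). *If $\gamma<1$, the minimum of $\kappa_p$ is attained at some $p$ of one of the following types, where $a=\alpha-p$ and $s=s_p$:*

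- *(a) $z_p=0$ and $a\ge0$;*
- *(b) $z_p>0$ and $s\ge a$;*
- *(c) $d=2$ and $ap/(1+\bar p)\le s<a$.*

*In each case $dp-\alpha>0$.*

*Proof.* In each type $s>0$, which is the last claim. Since $1/K\le\alpha$, we have $\kappa_{1/K}\le\alpha$ by (A.12). So every minimizer has $p\le\alpha$, and every minimizer other than $1/K$ has type (a) or (b).

Suppose that $p=1/K$ is a minimizer of none of the three types. Then $z_p>0$, $s<a$ and $\alpha+\kappa_p<1$. It suffices to show that $\kappa_q\le\kappa_p$ for $q=1/(K-1)$.

*The case $d\ge3$.* If $K\le3$, then $\alpha>3/4$ and $\kappa_p\ge1/3$, which is impossible. So $K\ge4$. We have $z_p/\bar p=d-1-s>1+c_p$. Hence $\tau_p=\bar p$ and
$$\kappa_p>p+p(1+c_p)/(1+\bar p).$$
If $\tau_q<\bar q$, then $\kappa_q\le q+qc_q/(1+\bar p)$. Using $q\le1/3$ and $c_q\le4/3$, we get
$$(1+\bar p)(\kappa_p-\kappa_q)\ge p\,[1-q(1+c_q+p+\bar p)]\ge0.$$
If $\tau_q=\bar q$, then (A.12) and $W_p\ge W_q$ give
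$$(1+\bar q)(\kappa_p-\kappa_q)\ge(q-p)(\kappa_p-p-\bar q).$$
Now $c_p>p+\kappa_p>2p+p/(1+p)\ge2q$. So $\kappa_p-p>p(1+2q)/(1+p)=q$, and again $\kappa_q\le\kappa_p$.

*The case $d=2$.* If $K=2$, then $\alpha>2/3$ and $\kappa_p\ge1/2$. So $K\ge3$. From $a=p-s\bar p$ and $s<ap/(1+\bar p)$ we get
$$\frac{p(1+p)}{1+p+p^2}<a\le p.$$
Since $1+\tau_p=(1-\theta)/(1-a)$, the identity (A.12) gives
$$(1-\theta)(\alpha-\kappa_p)=a^2\bar p+s\,[p(1-a)-a\bar p]\le a^2(\bar p-p)+\frac{ap(p+a-ap)}{1+\bar p}.$$
The last expression increases with $\bar p$, because $a>2p^2$. It is therefore at most $p^3(2-p)/(1+p)$.

For $K=3$ this gives $\alpha-\kappa_p\le5/72$, while $\alpha>25/39$. That contradicts $\alpha+\kappa_p<1$.

For $K\ge4$ it gives $(1-\theta)(\alpha-\kappa_p)\le0.35p^2$. Also $a'=\alpha-q\ge13p/21$, so $a'^2>0.35p^2$. It remains to check that $(1-\theta)(\alpha-\kappa_q)\ge a'^2$. If $z_q=0$, the left side is $(1-\theta)a'$ and this is clear. Otherwise it equals $a'^2+\theta[s_q(1-a')-a']$. The bracket is nonnegative because $s_q\ge\alpha$ and $a'\le q$. □

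**The dimensions.** Fix $p=1/k$ as in Lemma 13. Put $U=1+\tau_p$ and $\sigma(u)=\max\{\theta u,u-1+\theta\}$. Define step functions $f_1\le f$ on $[0,\sigma(U)]$ as follows.

| Type | First range | Second range |
|---|---|---|
| (a) | $f_1=\beta a$, $f=d-1$ on $[0,\theta]$ | none |
| (b) | $f_1=f=s$ on $[0,\theta]$ | $f_1=a$, $f=\min\{s,d-2+a\}$ on $(\theta,\sigma(U)]$ |
| (c) | $f_1=f=s$ on $[0,p]$ | $f_1=f=a$ on $(p,\sigma(U)]$ |

In types (a) and (b) we have $\sigma(U)\le p$. In type (c), the defining condition gives $\sigma(U)-p=(a-s)\bar p/(1-a)\le p\bar p$. So $\sigma(U)\le pU$ in all cases, and we extend $f$ by $d-1$ on $(\sigma(U),pU]$. Note that $f\le d-1$ everywhere, and that $f_1\le1$ and $f-f_1\le d-2$ on $(\theta,\sigma(U)]$.

We claim that

$$\Gamma(u):=\int_0^{pu}f-\int_0^{\sigma(u)}f_1\le(dp-\alpha)u\quad\text{on }[0,U],\text{ with equality at }U, \tag{B.2}$$

$$dpU-\int_0^{pU}f=\kappa_pU. \tag{B.3}$$

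Recall that $dp-\alpha=s\bar p=(d-1)p-a$.

- In type (a), equality holds in (B.2) throughout.
- In type (b), $f$ is nondecreasing on $(\theta,p]$ with mean $s$. This gives (B.2) on $[0,1]$, with equality at $1$. Afterwards $\Gamma'=(d-1)p-a$.
- In type (c), equality holds on $[0,1]$. On $[1,1+\bar p]$, the function $\Gamma$ is convex with total increment $(p-a)\bar p$. Afterwards $\Gamma'=p-a$.

In every type, $\int_0^{pU}(d-1-f)=pz_p/\bar p+e_p$. This gives (B.3).

**The set $E$.** Fix a large even integer $b$. Below, $C_b$ denotes constants that may also depend on $b$. For a large integer $m$, let $J_1,J_2,J$ be the integer parts of $\theta m$, $\sigma(U)m$ and $pUm$, and put $r=b^{-J}$. Take the largest $m$ with $r^k\ge\delta$. Then $\delta$, $r^k$ and $b^{-mU}$ agree up to factors $C_b$.

For $i\le J_2$, let $n_i$ and $n_i'$ be the integer parts of $(b/2)^{f_1(i/m)}$ and $(b/2)^{(f-f_1)(i/m)}$. With $\mathbb D=\{0,2,\dots,b-2\}$, choose digit sets $\Omega_i\subset\mathbb D^{d-1}$ as follows.

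- For $i\le J_1$, take any $\Omega_i$ with $n_in_i'$ elements. Choose an $n_i'$-to-one label map $\pi_i:\Omega_i\to\{0,2,\dots,2n_i-2\}$, and put $w_i=b^{-\beta i}$.
- For $J_1<i\le J_2$, take the product of $n_i$ elements of $\mathbb D$ and $n_i'$ elements of $\mathbb D^{d-2}$.
- For $J_2<i\le J$, take $\Omega_i=\mathbb D^{d-1}$.

For $i>J_1$, let the label $\pi_i$ be the first coordinate, and put $w_i=b^{-(\beta-1)J_1-i}$. Set
$$E_i=\Big\{\sum_{j=1}^ib^{-j}\omega_j:\ \omega_j\in\Omega_j\Big\},\qquad E=E_J.$$

**The function $\varphi$.** Let $\psi$ be smooth, equal to $1$ on $[-\frac14,\frac54]^{d-1}$ and supported in $(-\frac12,\frac32)^{d-1}$. Writing $\omega_i(e)$ for the $i$-th digit of $e$, set
$$\varphi_0(y)=\sum_{i\le J_1}\sum_{e\in E_i}w_i\,\pi_i(\omega_i(e))\,\psi(b^i(y-e))+b^{-(\beta-1)J_1}\sum_{e\in E_{J_1}}(y_1-e_1)\,\psi(b^{J_1}(y-e)).$$
The bumps of one level have disjoint supports, and each lies in the plateau of its parent. So within each of the two sums, the derivatives of order $\ell\ge1$ have disjoint supports, and each has $(\beta-\ell)$-Hölder seminorm at most $C_b$. The suprema of the derivatives are bounded by geometric series. Hence $\varphi_0$ has $C^\beta$ norm at most $C_b$.

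Near each $e\in E$, the function $\varphi_0$ is affine. Its gradient there has norm $b^{-(\beta-1)J_1}\le C_br^{k-1}$, because $\sigma(U)\le pU$. For a suitable $C_b$, the function $\varphi=\varphi_0/C_b$ therefore satisfies the smoothness conditions of Lemma 12. Moreover,
$$\varphi_0(e)=\sum_{i\le J}w_i\,\pi_i(\omega_i(e)).$$

**Verification of (B.1).** We have $w_i(1+\max\pi_i)\le w_{i-1}$, and the labels are even. Consequently, two points of $E$ with the same first $i$ labels have values of $\varphi_0$ within $w_i$ of each other. Otherwise their values differ by at least $w_i$.

Write $\rho=b^{-mpu}$ with $u\le U$, and let $i$ be the integer part of $m\sigma(u)$. Then $w_i$ and $\rho^k$ agree up to a factor $C_b$. So an interval $I$ of length $\rho^k$ is compatible with at most $C_b$ sequences of first $i$ labels. Counting digits up to level $mpu$ and using (B.2), we can cover $E\cap\varphi^{-1}I$ by at most
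$$C_b(b/2)^{m\Gamma(u)}\le C_b\,2^{-m(dp-\alpha)u}\rho^{k\alpha-d}$$
cubes of side $\rho$.

Since $dp>\alpha$, this proves (B.1) for $\rho\le b^{-i_0}$, where $i_0$ does not depend on $m$. Now keep only the points of $E$ with one fixed choice of the first $i_0$ digits. For $\rho>b^{-i_0}$ a single cube suffices, so (B.1) holds for all $\rho$. Lemma 12 gives a $\delta$-model whose constants do not depend on $b$.

**Counting near ties.** The boxes $[r,2r]\times(e+[0,r]^{d-1})$, for $e\in E$, are disjoint subsets of $A$. The function $F$ maps their union into at most $C_b\prod_{i\le J_2}n_i$ intervals of length $\delta$. Also $|\Omega_i|\ge2^{-d-1}b^{f(i/m)}$. By the Cauchy–Schwarz inequality,
$$Q_F(\delta)\ge\frac{(|E|r^d)^2}{C_b\prod_{i\le J_2}n_i}\ge C_b^{-1}C^{-m}\,b^{-m\left[2\left(dpU-\int_0^{pU}f\right)+\int_0^{\sigma(U)}f_1\right]},$$
where $C$ does not depend on $b$. By (B.2) and (B.3), the bracket equals $(\kappa_p+\alpha)U=\gamma U$.

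Given $\varepsilon>0$, a large enough $b$ thus gives $Q_F(\delta)\ge\delta^{\gamma+\varepsilon}$ for all small $\delta$. Lemma 11 completes the proofs of Theorems 4 and 8. □
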